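\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{\textbf{Moral AI, Inherited Reputations, and the Survival of Conditional Cooperators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ao and Wu (2026) show that a moral AI, which visibly commits its user to cooperate in a Prisoner's Dilemma, erodes the conditional cooperators who adopt it and so loses its demand. We show that a very small amount of inherited information can reverse this effect. Preferences follow the replicator dynamic, conditional cooperators turn selfish at a small rate $\nu$, and each period a fraction $\nu^\lambda$ of individuals undergo an error-free audit whose record passes to their descendants. Payoffs satisfy $T>R>P>S$ and $2P\le T+S\le 2R$. With moral AI, conditional cooperators survive from every positive initial share, under every equilibrium selection, if $\lambda<(T-P)/(T-R)$. This threshold is sharp. Without moral AI, they die out if $\lambda>2$ and they are initially too few to cooperate on their own. Under an equilibrium convention in which the party with the worse reputation commits, the long-run average payoff tends to $\max\{P,\,R-\lambda(T-R)\}$ as $\nu\to0$. Whenever this exceeds $P$, average adoption stays bounded away from zero although the audit rate vanishes.
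\end{abstract}

\newpage

\section{Introduction}

An AI agent that is unable to defect allows its user to be trusted by a stranger. \citet{AoWu} ask what such a technology does to the people who use it. In their model only conditional cooperators adopt moral AI, selfish individuals exploit them, and selection continues until nobody wants the technology. The population can end up with fewer conditional cooperators than if moral AI had never existed.

In that model every stranger looks the same. In practice an AI agent acts in the name of a firm or a family, and occasionally something is learned about the people behind a name. The name outlives those people, and their successors need not share their preferences. We ask whether moral AI still works against conditional cooperators when reputations of this kind exist but are almost never refreshed.

There is reason to expect that it does. We let conditional cooperators turn selfish at a small rate $\nu$ and allow no mutation in the other direction. Types are revealed by audits, which occur with probability $\alpha=\nu^\lambda$ per period. When $\lambda>1$, a lineage of conditional cooperators is far more likely to turn selfish than to be audited. Matching is random, nobody can refuse a match, and among individuals with the same record the selfish always earn weakly more.

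The reason the conclusion changes is that moral AI acquires new customers. A selfish individual who meets a reputable counterparty wants to commit, because commitment is how she obtains the other side's cooperation. Without moral AI, a good reputation pays only in a match with another good reputation, and such matches are rare when conditional cooperators are rare. With moral AI it pays in almost every match. Lineages that have passed an audit therefore grow exponentially until selfish descendants spoil their record.

We obtain two main results, both for the replicator dynamic, small $\nu$, and Prisoner's Dilemmas with $2P\le T+S\le2R$. The first holds under every equilibrium selection. With moral AI, conditional cooperators survive from any positive initial share if $\lambda<(T-P)/(T-R)$, and they die out from small initial shares if the inequality is reversed. Without moral AI, they die out when $\lambda>2$ and their initial share is too low to support cooperation. If $2R>T+P$, there is thus a range of audit rates at which they survive only because moral AI is available.

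The second result gives the long-run payoff. Here it matters who commits, and we study the convention under which the party with the worse reputation does. From every mixed initial population, the long-run average material payoff tends to
\[
\max\{P,\;R-\lambda(T-R)\}
\]
as $\nu\to0$. For example, if audits are as frequent as mutations and $2R>T+P$, the population earns $2R-T$. Whenever the limit exceeds $P$, moral AI keeps an average market share that is bounded away from zero. The dynamic of Ao and Wu corresponds to $\alpha=\nu=0$, so self-liquidation can be overturned by an arbitrarily small perturbation of their model.

\subsection*{Literature Review}

We take the preferences, the technologies and the timing of a match from \citet{AoWu}, who follow the indirect evolutionary approach of \citet{GuthYaari}. They show that a right to refuse can make the two types equally fit in one equilibrium. In none of their environments does selection favor conditional cooperators.

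That recognizable trustworthiness attracts trust is the idea of \citet{Frank} and \citet{GuthKliemt}, and \citet{DEY} study partial observability of preferences in general games. Revealing a type in a fraction $\alpha$ of matches confers an advantage of order at most $\alpha$, which cannot offset mutation at a rate $\nu\gg\alpha$. In our model the advantage compounds over generations. The closest paper in this line is \citet{HoldahlWu}. Our two adoption cutoffs are the first-mover thresholds of their sequential Prisoner's Dilemma, and they show that an inheritable label can allow conditional cooperators to prevail. Their label is sold by an institution that screens the whole population and segregates the types. Ours sorts nobody, is almost never issued, and also passes to selfish descendants. \citet{Tirole} studies inherited group reputations with a fixed distribution of preferences.

The race between signals and mimics goes back to the secret handshake of \citet{Robson}; see also \citet{RobsonSamuelson}. \citet{WisemanYilankaya} obtain recurrent cooperation from this race in a finite population with rare mutations. In biology it is known as chromodynamics \citep{JansenVanBaalen,TraulsenNowak}. \citet{Antal} derive an exact benefit-to-cost threshold under weak selection, and \citet{Kroumi} extends the analysis to imperfect recognition. In these models cooperators help those who resemble them, and they do best when tags change often and strategies rarely. Moral AI instead allows a rare label to earn a return from everyone outside it. Our results do not assume weak selection, allow signals to be renewed much more slowly than mimics appear, and give the long-run payoff as well as a threshold. The method of following small subpopulations on a logarithmic scale is borrowed from work on traveling waves in population genetics \citep{DesaiFisher,DurrettMayberry}.

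\section{The Static Model}

\subsection{Preferences, technologies and reputations}

Members of a unit population are paired at random. Each cooperates ($C$) or defects ($D$). The material payoff is $R$ from mutual cooperation, $P$ from mutual defection, $T$ from defecting on a cooperator, and $S$ from cooperating with a defector. Throughout,
\[
T>R>P>S\qquad\text{and}\qquad 2P\le T+S\le 2R .
\]
The second condition places the average payoff of every match in $[P,R]$. We write $g=T-R$.

The selfish type $\tau$ maximizes material payoff. The conditional cooperator $\theta$ also receives utility $b>T-R$ from mutual cooperation. The moral AI $M$ forces $C$, and the unconstrained AI $A$ allows either action. Matched individuals choose an AI simultaneously, see both choices, and then act. A selfish $A$-user always defects, and a type-$\theta$ $A$-user cooperates against $M$. Three cutoffs matter:
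\[
\kappa=\frac{P-S}{R+b-T+P-S},\qquad
x^*=\frac{P-S}{R+b-S},\qquad
\hat x=\frac{P-S}{R-S}.
\]
Type $\theta$ is willing to cooperate only if her opponent does so with probability at least $\kappa$. Against an $A$-user, committing yields type $\theta$ more than $P$ if that user is a conditional cooperator with probability above $x^*$. For type $\tau$ the corresponding cutoff is $\hat x$. Note that $x^*<\min\{\kappa,\hat x\}$.

Our one change to the match is that each individual carries a public record. Her \emph{reputation} is the share of conditional cooperators among those with the same record. Types remain private. A match is therefore a game in which the two players are independently of type $\theta$ with commonly known probabilities $p$ and $q$. Equilibrium means Perfect Bayesian equilibrium.

\subsection{Interactions between different reputations}

With or without moral AI, type $\tau$ earns a weakly higher material payoff than type $\theta$ on the same side of a match, since she can copy her strategy. Without moral AI, nobody cooperates unless both $p$ and $q$ are at least $\kappa$. With moral AI, one good reputation is enough.

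\begin{lemma}\label{lem:static}
Suppose $M$ is available, player 1 has reputation $p<x^*$, and player 2 has reputation $q$. In every equilibrium:
\begin{enumerate}
\item[(i)] If $q<x^*$, both players use $A$ and defect.
\item[(ii)] If $0<q<\hat x$, the material payoff of player 2's type $\theta$ lies between $P$ and $P+p(R-P)$.
\item[(iii)] If $q>\hat x$, player 1 adopts $M$ with probability one. Player 2's material payoff is $R$ if she is type $\theta$ and $T$ if she is type $\tau$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof:} See Appendix.
\medskip

Part (iii) has no counterpart in the baseline model of Ao and Wu, where selfish individuals never adopt $M$. When both reputations exceed $x^*$, there can be several equilibria, since either side may be the one to commit. Section~\ref{sec:evo} allows any of them. Section~\ref{sec:demand} uses the following selection.

\begin{definition}\label{def:conv}
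Under the \emph{guarantee convention}, two $A$-users defect, and AI is chosen as follows. If $p<q$, the player with reputation $q$ uses $A$. Her opponent adopts $M$ if and only if $q>x^*$ when of type $\theta$, and if and only if $q>\hat x$ when of type $\tau$. If $p=q$, only type $\theta$ adopts, and each player uses $M$ with total probability
\[
y_0(p)=\frac{\max\{p-x^*,0\}}{1-x^*}.
\]
\end{definition}

For $p=q$ this is the defensive continuation equilibrium of \citet[Proposition 1]{AoWu}. For $p\neq q$ it says that the less trusted party supplies the guarantee.

\begin{lemma}\label{lem:conv}
For $p<q$, the guarantee convention is an equilibrium. If $q\notin\{x^*,\hat x\}$, no equilibrium has a higher probability of mutual cooperation.
\end{lemma}
\noindent\textit{Proof:} See Appendix.

\section{Evolution of preferences}\label{sec:evo}

\subsection{Audits and inheritance}

At each date $k=1,2,\dots$, every individual is audited with probability $\alpha\in(0,1)$. An audit reveals her type and replaces her record. Offspring inherit both the record and the type, except that conditional cooperators turn selfish at rate $\nu\in(0,1)$.

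Group $k\ge1$ consists of the lineages whose last audit took place at date $k$ and found type $\theta$. Group $0$ consists of those never audited. Lineages last found to be selfish form a further group, whose reputation is zero. Let $u_k$ and $v_k$ be the masses of types $\theta$ and $\tau$ in group $k$. Its reputation is $x_k=u_k/(u_k+v_k)$, and the population share of conditional cooperators is $x=\sum_k u_k$. Initially everyone is in group $0$, and $0<x(0)<1$.

Let $F_k^\theta$ and $F_k^\tau$ be expected material payoffs against a random opponent, let $\bar F$ be the population average, and let $y$ be the share of individuals using $M$. Between audit dates,
\begin{equation}\label{eq:dyn}
\dot u_k=(F_k^\theta-\bar F-\nu)u_k,\qquad
\dot v_k=(F_k^\tau-\bar F)v_k+\nu u_k .
\end{equation}
At date $k$, all existing masses are multiplied by $1-\alpha$. Group $k$ starts with $u_k=\alpha x(k)$ and $v_k=0$, and mass $\alpha(1-x(k))$ joins the group with reputation zero. Audits therefore leave $x$ unchanged.

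A \emph{path} is a solution of this system, absolutely continuous between audit dates, along which every pair of groups plays an equilibrium at almost every time. The equilibrium may depend measurably on the date, the history, the two records and a public lottery. Within a group, a fair coin assigns the two roles. We set
\[
L=\log(1/\nu),\qquad
\lambda_1=\frac{R-P}{T-R},\qquad
\lambda_2=\frac{T-P}{T-R}=\lambda_1+1 .
\]

\subsection{Extinction without moral AI}

Moral AI alone cannot preserve conditional cooperators. With no audits there is a single group and $\dot x\le-\nu x$. Rare audits alone cannot preserve them either.

\begin{proposition}\label{prop:noAI}
Suppose $M$ is unavailable. There is $c>0$, depending only on $T,R,P,S$ and $b$, such that if
\[
x(0)<\kappa\qquad\text{and}\qquad x(0)\min\{1,\alpha/\nu\}\le c\nu,
\]
then $x(t)\le x(0)e^{-\nu t/2}$ on every path. In particular, this holds for every $x(0)<\kappa$ if $\alpha\le c\nu^2$.
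\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

A good record lasts for a time of order at most $1/\nu$, so the reputable have mass of order at most $\alpha/\nu$. They gain only when they meet each other. If $\alpha/\nu$ is small relative to $\nu$, this gain does not cover the loss from mutation.

\subsection{Survival with moral AI}

\begin{proposition}\label{prop:survival}
Suppose $M$ is available and $\alpha=\nu^\lambda$ with $\lambda>0$. There are $c>0$ and $\bar\nu>0$, depending only on $T,R,P,S,b$ and $\lambda$, such that for $\nu<\bar\nu$ every path has the following properties.
\begin{enumerate}
\item[(i)] If $\lambda<\lambda_2$, then $\liminf_{t\to\infty}x(t)\ge\nu/2$.
\item[(ii)] If $\lambda<\lambda_1$, then
\[
\liminf_{t\to\infty}x(t)\ge \frac cL
\qquad\text{and}\qquad
\liminf_{t\to\infty}\frac1t\int_0^t x(s)\,ds\ge c .
\]
\item[(iii)] If $\lambda>\lambda_2$ and $x(0)\le c\nu$, then $x(t)\to0$.
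\end{enumerate}
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

To see where $\lambda_2$ comes from, suppose conditional cooperators are rare. By Lemma~\ref{lem:static}, almost everyone commits against a newly audited group. Its conditional cooperators earn about $R$, its selfish mutants about $T$, and the population about $P$. The selfish fraction of the group grows like $\nu e^{gt}$, so its reputation lasts for about $L/g$ periods. During that time the group is multiplied by $e^{(R-P)L/g}=\nu^{-\lambda_1}$.

Once the reputation is lost, the remaining conditional cooperators are almost never trusted. They therefore almost never cooperate, and they are sheltered from selection. They last for about $1/\nu$ periods, in each of which they are audited with probability $\alpha$. One successful audit thus leads to about $\alpha\nu^{-\lambda_1-1}=\nu^{\lambda-\lambda_2}$ further ones.

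Propositions~\ref{prop:noAI} and~\ref{prop:survival} together give the reversal.

\begin{corollary}\label{cor:reversal}
Suppose $2R>T+P$, so that $\lambda_2>2$. Let $\alpha=\nu^\lambda$ with $2<\lambda<\lambda_2$, and let $\nu$ be sufficiently small. For every $x(0)\in(0,\kappa)$, conditional cooperators die out on every path without moral AI, and their share stays bounded away from zero on every path with it.
\end{corollary}

If $x(0)$ is small enough relative to $\nu$, the same comparison holds for every $\lambda\in(0,\lambda_2)$, without the condition $2R>T+P$.

\section{The long-run demand for moral AI}\label{sec:demand}

Conditional cooperators might survive while hardly ever cooperating. We now find how much cooperation they support under the guarantee convention. Two groups whose reputations become equal receive the same payoffs, and we treat them as one from then on. The Appendix shows that this defines a path from every initial share.

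We do not require the path to converge. For a function $f$ of time, let
\[
\Lambda=\frac{L}{T-R},\qquad \langle f\rangle_t=\frac1\Lambda\int_{t-\Lambda}^{t}f(s)\,ds ,
\]
so that $\langle f\rangle_t$ is an average over the lifetime of one reputation.

\begin{proposition}\label{prop:payoff}
Suppose $M$ is available, the guarantee convention is played, and $\alpha=\nu^\lambda$ with $\lambda>0$. For every $\zeta>0$ there is $\bar\nu>0$ such that, for all $\nu<\bar\nu$, all $x(0)\in(0,1)$ and all sufficiently large $t$,
\[
\Bigl|\langle\bar F\rangle_t-\max\{P,\;R-\lambda(T-R)\}\Bigr|\le\zeta
\qquad\text{and}\qquad
\langle y\rangle_t\ge\frac12\Bigl(1-\frac{\lambda}{\lambda_1}\Bigr)-\zeta .
\]
If $T+S<2R$, then also
\[
\langle x\rangle_t\ge1-\sqrt{\frac{2\lambda(T-R)}{2R-T-S}}-\zeta .
\]
\end{proposition}
\noindent\textit{Proof:} See Appendix.
\medskip

The payoff formula reflects a balance. A new group starts with mass of about $\alpha$ and grows at rate $R-\bar F$ for about $\Lambda$ periods. It cannot outgrow the population, so the average of $R-\bar F$ is at most $\log(1/\alpha)/\Lambda=\lambda(T-R)$. If the average were smaller, new groups would lose their reputations while still negligible. Cooperation would then stop once the older reputations were spent, and $\bar F$ would fall to $P$.

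The limit does not depend on the moral benefit $b$ or the sucker's payoff $S$, although both enter the limiting share $x^*$ of Ao and Wu. It depends on the audit rate only through its logarithm, so very rare audits can have a large effect.

For an illustration, let $(T,R,P,S)=(6,5,1,0)$, $b=2$ and $\alpha=\nu^3$. Then $\kappa=1/2$ and $\lambda_1=4$. Take any $x(0)<1/2$ and small $\nu$. Without moral AI, conditional cooperators disappear and the payoff tends to $1$. With moral AI and the guarantee convention, the long-run average payoff is close to $2$, and average adoption is at least about $1/8$.

\section{Conclusion}

The erosion identified by Ao and Wu operates inside every group in our model, and every good reputation declines. Yet moral AI also allows selfish individuals to commit to reputable ones, and this makes reputable lineages grow. When records are inherited and audits are not too rare, the growth outweighs the erosion. The same technology can then be what keeps conditional cooperators from extinction.

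The analysis has limits. It assumes a continuum population, error-free audits and the replicator dynamic. The survival threshold holds under every equilibrium selection, but we prove the payoff formula and the bound on adoption only for the guarantee convention. We do not settle survival at $\lambda=\lambda_2$. We also do not describe the economy without moral AI when $\lambda\le2$ and conditional cooperators are initially common. Reputable individuals may then meet often enough to cooperate unaided, and whether moral AI helps them remains open.

\appendix
\section{Appendix}

Throughout, $K$ denotes a positive constant that depends only on $T,R,P,S$ and $b$ and may change from line to line. Differential inequalities hold almost everywhere.

\subsection{Proof of Lemma \ref{lem:static}}

Against an opponent with reputation zero, $M$ induces no cooperation, so type $\tau$ strictly prefers $A$. This settles $p=q=0$. If $q=0<p$, exchange the players. We may thus assume $q>0$.

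We first show that if player 1's type $\tau$ weakly prefers $M$, then her type $\theta$ strictly prefers $M$. This step does not use $p<x^*$. Let $c_M$ and $c_A$ be the probabilities that player 2 cooperates when player 1 chooses $M$ and $A$. Only selfish $A$-users defect against $M$, so $c_M\ge\max\{q,c_A\}$. From $M$, type $\theta$ obtains $bc_M$ more utility than type $\tau$. From $A$, she obtains the same utility as type $\tau$ if she always defects. If she cooperates with positive probability, she bears a material cost and obtains strictly less than $bc_A$ more. In both cases the difference is below $bc_M$, as claimed.

Suppose player 1 uses $A$ with positive probability. By the first step, she is then of type $\theta$ with conditional probability at most $p<x^*$. Against her, either type of player 2 obtains less than $P$ from $M$ and at least $P$ from $A$. Against an $M$-user, $A$ is weakly better. Hence player 2 uses $A$ and, since $x^*<\kappa$, defects against $A$. Player 1 therefore defects after choosing $A$ and obtains $P$. From $M$, her two types obtain
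\begin{equation}\label{eq:M}
q(R+b)+(1-q)S\qquad\text{and}\qquad qR+(1-q)S .
\end{equation}
If $q>\hat x$, both exceed $P$, so this case cannot occur.

Suppose instead that player 1 adopts $M$ with probability one. Then player 2's type $\theta$ cooperates and earns $R$, while her type $\tau$ uses $A$ and earns $T$. Player 1's type $\tau$ earns $qR+(1-q)S$ and could secure $P$, so $q\ge\hat x$.

This proves (iii). If $q<\hat x$, the first case applies, and by \eqref{eq:M} player 1's type $\tau$ uses $A$. Player 2's type $\theta$ then earns $R$ with probability at most $p$ and $P$ otherwise, which is (ii). If $q<x^*$, player 1's type $\theta$ also uses $A$, which is (i). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:conv}}

Mutual defection between $A$-users is sequentially rational under any beliefs. Player 1 obtains $P$ from $A$ and \eqref{eq:M} from $M$, so her prescribed choice is optimal. If player 1 uses $A$ on the path, she is then of type $\theta$ with probability $p<x^*$ when $q\le x^*$, and with probability zero when $q>x^*$. Thus $A$ is optimal for player 2.

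For $q<x^*$, the second claim follows from Lemma~\ref{lem:static}. In general, suppose one player's type $\tau$ adopts $M$ with positive probability. Her opponent's reputation must be positive, so by the first step above her type $\theta$ adopts with probability one. The opponent's type $\tau$ then strictly prefers $A$, and adoption pays only if the opponent's reputation is at least $\hat x$.

Hence, if $x^*<q<\hat x$, no selfish type cooperates, and mutual cooperation has probability at most $pq$. If $q>\hat x$, the selfish type of at least one player always defects, and the probability is at most $q$. The convention attains both bounds. \hfill$\square$

\subsection{Preliminaries on paths}

Let $G_k=F_k^\tau-F_k^\theta\ge0$ and $w_k=v_k/u_k$. Audits do not change $w_k$ or $x_k$, and \eqref{eq:dyn} gives
\begin{equation}\label{eq:w}
\dot w_k=(G_k+\nu)w_k+\nu,\qquad \dot x_k\le-\nu x_k .
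\end{equation}
Thus each positive reputation is strictly decreasing. Also, $1-x_k\le w_k$. For $k\ge1$ we have $w_k(k)=0$ and $w_k(k+1)\ge\nu$. Hence
\begin{equation}\label{eq:wb}
\nu\exp\Bigl(\int_{k+1}^tG_k\Bigr)\le w_k(t)\le\nu(t-k)\exp\Bigl(\int_k^t(G_k+\nu)\Bigr),
\end{equation}
where the lower bound holds for $t\ge k+1$ and the upper bound for $t\ge k$. Moreover,
\begin{equation}\label{eq:u}
u_k(t)=\alpha x(k)(1-\alpha)^{\lfloor t\rfloor-k}\exp\Bigl(\int_k^t(F_k^\theta-\bar F-\nu)\Bigr).
\end{equation}
If $\alpha=\nu^\lambda$ and $t-k\le KL$, the factors $(1-\alpha)^{\lfloor t\rfloor-k}$ and $e^{-\nu(t-k)}$ tend to one uniformly as $\nu\to0$. Finally, $P\le\bar F\le R$ at all times.

\subsection{Proof of Proposition \ref{prop:noAI}}

Let $H=\log(1/\kappa)/\nu$ and fix an integer $n\ge0$. By \eqref{eq:w} and $x(0)<\kappa$, any group with reputation at least $\kappa$ during $[n,n+1)$ has an index $k\ge1$ with $n-H\le k\le n$. Let $V(t)$ be the sum of $u_k(t)$ over these indices.

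Only conditional cooperators in these groups can cooperate, so $F_k^\theta\le P+(T-P)V$ for every group $k$. Since $\bar F\ge P$,
\[
\dot u_k\le\bigl((T-P)V-\nu\bigr)u_k .
\]
If $V(n)<\nu/(2(T-P))$, then $V$ is nonincreasing on $[n,n+1)$, and $\dot u_k\le-\nu u_k/2$ there for every $k$.

Suppose the last inequality has held before date $n$. Then $x(n)\le x(0)$ and $u_k(n)\le\alpha x(0)$ for $1\le k\le n$. Therefore
\[
V(n)\le x(0)\min\{1,\alpha(H+1)\}\le\bigl(1+\log(1/\kappa)\bigr)c\nu<\frac{\nu}{2(T-P)}
\]
for small $c$. By induction, $\dot x\le-\nu x/2$ at all times. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:survival}}

Groups with reputation at least $x^*$ have total mass at most $x/x^*$. Apply Lemma~\ref{lem:static} to all other opponents, and note that the mean reputation is $x$. On every path this gives
\begin{equation}\label{eq:est}
\begin{aligned}
&P\le\bar F\le P+Kx,\\
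&|F_k^\theta-R|\le Kx\ \text{ and }\ |G_k-g|\le Kx &&\text{if } x_k>\hat x,\\
&|F_k^\theta-P|\le Kx &&\text{if } 0<x_k<\hat x .
\end{aligned}
\end{equation}
Each $x_k$ equals $\hat x$ at most once. Summing \eqref{eq:dyn} over groups, we obtain
\begin{equation}\label{eq:xdot}
\dot x\ge(R-P)\sum_{k:\,x_k>\hat x}u_k-Kx^2-\nu x .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $0<\lambda'<\lambda_1$. There are $\delta,\eta\in(0,1)$ such that the following holds for small $\nu$, with $\ell=\lfloor(1-\delta)L/g\rfloor$. If $k\ge1$, $t\in[k+\ell-1,k+\ell]$ and $\int_k^tx\le\eta\ell$, then
\[
x_k(t)>\hat x\qquad\text{and}\qquad u_k(t)\ge\nu^{\lambda-\lambda'}x(k).
\]
\end{lemma}

\noindent\textit{Proof:} Choose $\delta$ with $(1-\delta)\lambda_1>\lambda'$. Up to time $t$, and as long as $x_k>\hat x$, \eqref{eq:wb} and \eqref{eq:est} give
\[
w_k\le\nu\ell\exp\bigl((g+K\eta+\nu)\ell\bigr).
\]
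This tends to zero with $\nu$ if $(1-\delta)(g+K\eta)<g$. Hence $x_k$ cannot reach $\hat x$ by time $t$. Now \eqref{eq:u} and \eqref{eq:est} give
\[
u_k(t)\ge\alpha x(k)\exp\bigl((R-P-K\eta)\ell-K\bigr).
\]
If also $(1-\delta)(R-P-K\eta)/g>\lambda'$, this is at least $\alpha x(k)\nu^{-\lambda'}$ for small $\nu$. Both conditions hold for small $\eta$. \hfill$\square$

\medskip
\noindent\textit{Part (i).} Choose $\lambda'$ with $\max\{0,\lambda-1\}<\lambda'<\lambda_1$, and put $\beta=(R-P)\nu^{\lambda-\lambda'}$. Then $\beta/\nu\to\infty$ as $\nu\to0$. If $t\ge\ell+1$ and $x\le\nu$ on $[t-\ell,t]$, then \eqref{eq:xdot} and Lemma~\ref{lem:growth} with $k=\lceil t-\ell\rceil$ give
\begin{equation}\label{eq:delay}
\dot x(t)\ge\beta\,x(\lceil t-\ell\rceil)-K\nu x(t).
\end{equation}

Suppose $t_0\ge1$, $x\le\nu$ on $[t_0,t_1]$, and $x>m>0$ on $[t_0,t_0+\ell]$. We claim that
\[
x(t)>z(t):=me^{\nu(t-t_0-\ell)}\qquad\text{on }[t_0,t_1].
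\]
Otherwise there is a first time $s>t_0+\ell$ at which $x=z$. Just before $s$ we have $x\le2z$, and \eqref{eq:delay} gives $\dot x\ge(\beta e^{-\nu\ell}-2K\nu)z>\dot z$. So $x-z$ is positive and increasing just before $s$, a contradiction.

Since $z$ is unbounded, $x$ exceeds $\nu$ at some date after $1$. Any later excursion below $\nu$ starts at $\nu$. During its first $\ell$ units of time, \eqref{eq:xdot} gives $\dot x\ge-K\nu x$, so $x>\nu/2$. The claim with $m=\nu/2$ covers the rest of the excursion.

\medskip
\noindent\textit{Part (ii).} Choose $\lambda'\in(\lambda,\lambda_1)$. Lemma~\ref{lem:growth} shows that for every $k\ge1$,
\begin{equation}\label{eq:block}
\int_k^{k+\ell}x\le\eta\ell\quad\Longrightarrow\quad x(k+\ell)\ge\nu^{\lambda-\lambda'}x(k).
\end{equation}
As $\nu^{\lambda-\lambda'}>1$ and $0<x\le1$, the share $x$ must exceed $\eta$ at some time. By \eqref{eq:xdot}, the derivative of $1/x$ is at most $K+\nu/x$. Hence there is $c_0>0$, independent of $\nu$ and of the path, such that
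\begin{equation}\label{eq:nocrash}
x(s)\ge\eta\quad\Longrightarrow\quad x\ge c_0/L\ \text{ on }[s,s+2\ell].
\end{equation}
In particular, $x(k)\ge c_0/L$ for some integer $k\ge1$. For small $\nu$ the conclusion of \eqref{eq:block} would then give $x(k+\ell)>1$. So $\int_k^{k+\ell}x>\eta\ell$, and by \eqref{eq:nocrash}, $x\ge c_0/L$ on $[k+\ell,k+2\ell]$. Repeating the argument on successive blocks of length $\ell$ proves both bounds with $c=\min\{c_0,\eta\}$.

\medskip
\noindent\textit{Part (iii).} Take $c<\hat x$. Let $t^*\le\infty$ be the first time at which $\int_0^tx=1$, and consider $t<t^*$. If $k\ge1$, $t\ge k+1$ and $x_k(t)>\hat x$, then \eqref{eq:wb} and \eqref{eq:est} give
\[
\nu e^{g(t-k-1)-K}\le\frac{1-\hat x}{\hat x}.
\]
So group $k$ stays above $\hat x$ for at most $L/g+K$ units of time. Group $0$ is never above $\hat x$. By \eqref{eq:dyn}, \eqref{eq:u} and \eqref{eq:est},
\[
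u_0(t)\le Kx(0)e^{-\nu t},\qquad
u_k(t)\le K\nu^{\lambda-\lambda_1}x(k)e^{-\nu(t-k)}\quad(k\ge1).
\]
Let $Z(t)=\max_{s\le t}x(s)e^{\nu s/2}$. Summing over groups and using $\sum_{j\ge0}e^{-\nu j/2}\le3/\nu$, we obtain
\[
Z(t)\le Kx(0)+K\nu^{\lambda-\lambda_2}Z(t).
\]
For small $\nu$ the last coefficient is below $1/2$, so $x(t)\le Kx(0)e^{-\nu t/2}$. Then $\int_0^{t^*}x\le Kx(0)/\nu\le Kc<1$ for small $c$. Hence $t^*=\infty$ and $x(t)\to0$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:payoff}}

\noindent\textit{The path.} Between two audit dates there are finitely many groups. The right side of \eqref{eq:dyn} is smooth as long as the ordering of the reputations and of the cutoffs $x^*,\hat x$ is fixed. The ordering changes only when two groups merge or a reputation passes a cutoff. Each reputation passes each cutoff at most once, and play at a cutoff agrees with play just below it. There are thus finitely many changes in each period, and the path exists for all time.

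A new group starts with reputation one, and reputations never cross. Hence $x_j>x_k$ implies $j>k$.

\medskip
\noindent\textit{Payoffs under the convention.} Type $\theta$ never earns $T$, so $F_k^\theta\le R$. Suppose $x_k>\hat x$. A conditional cooperator in group $k$ earns $R$ against a lower reputation and $qR+(1-q)S$ against a higher reputation $q$. Against an equal reputation she earns $R$ with probability at least $y_0(x_k)=1-(1-x_k)/(1-x^*)$. Since $F_k^\tau\le T$,
\begin{equation}\label{eq:pure}
F_k^\theta\ge R-Kw_k\quad\text{and}\quad G_k\le g+Kw_k\qquad\text{if }x_k>\hat x .
\end{equation}

Let $a(p,q)$ be the probability that an individual with reputation $p$ adopts $M$ against reputation $q$. It is zero for $q<p$ and equals $y_0(p)\le p$ for $q=p$. For $q>p$ it equals $0$, $p$ or $1$ according as $q\le x^*$, $x^*<q\le\hat x$ or $q>\hat x$. Thus $a(p,q)$ is nondecreasing in $q$ and vanishes for $q\le x^*$.

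Let $m_i$ be the mass of group $i$, and define
\[
e_k=\sum_{i:\,x_i\le x_k}m_i\,a(x_i,x_k),\qquad
h_k=\sum_{i:\,x_i>\max\{x_k,x^*\}}m_i\le\frac1{x^*}\sum_{j>k}u_j .
\]
The first sum includes the group with reputation zero.

When an opponent of weakly lower reputation adopts $M$, type $\tau$ in group $k$ earns $T$ and type $\theta$ earns $R$. When such an opponent uses $A$, type $\tau$ earns $P$. Type $\theta$ then earns $P$, or $x^*R+(1-x^*)S<P$ in expectation if she has adopted $M$ against an equal reputation. Matches with higher reputations contribute a nonnegative amount to $G_k$. Therefore
\begin{equation}\label{eq:gap}
G_k\ge g\,e_k,\qquad\text{and}\qquad e_k\ge1-h_k-Kw_k\ \text{ if }x_k>\hat x .
\end{equation}

We also have, for every $k$,
\begin{equation}\label{eq:adopt}
\frac{\bar F-P}{2(R-P)}\le y\le e_k+2h_k .
\end{equation}
The first inequality holds because a match without an $M$-user pays $P$, and at most a fraction $2y$ of matches contain one. For the second, write $y=\sum_{i,j}m_im_ja(x_i,x_j)$. If $x_k\le x^*$, this is at most $h_k$. If $x_k>x^*$, the pairs in which some reputation exceeds $x_k$ have mass at most $2h_k$, and all other pairs satisfy $a(x_i,x_j)\le a(x_i,x_k)$.

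Now put
\[
I(s,t)=\int_s^t(R-\bar F),\qquad W(t)=I(t-\Lambda,t).
\]
The integrand lies in $[0,R-P]$, so $W\le\lambda_1L$. Moreover, $\langle\bar F\rangle_t=R-gW(t)/L$. We must show that $W(t)/L$ is close to $\min\{\lambda,\lambda_1\}$. Fix $\delta\in(0,1)$, and take $\nu$ small given $\delta$.

\medskip
\noindent\textit{Step 1: an upper bound on $W$.} Suppose $\lambda<\lambda_1$. By Proposition~\ref{prop:survival}(ii), $x(k)\ge c/(2L)$ for all large $k$. Let $\ell=\lfloor(1-\delta)\Lambda\rfloor$. On $[k,k+\ell]$, as long as $w_k\le\nu^{\delta/2}$, \eqref{eq:wb} and \eqref{eq:pure} give
\[
w_k\le\nu\ell\exp\bigl((g+K\nu^{\delta/2}+\nu)\ell\bigr)\le2\ell\nu^\delta<\nu^{\delta/2}.
\]
So $w_k\le\nu^{\delta/2}$ on the whole interval. Then \eqref{eq:u} and \eqref{eq:pure} give
\[
1\ge u_k(k+\ell)\ge\tfrac12\,\alpha x(k)\,e^{I(k,k+\ell)},
\]
and hence $I(k,k+\ell)\le\lambda L+K\log L$. Take $k=\lceil t-\Lambda\rceil$. The rest of $[t-\Lambda,t]$ has length at most $\delta\Lambda+1$, so for all large $t$,
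\begin{equation}\label{eq:upper}
W(t)\le(\lambda+\delta\lambda_1)L+K\log L .
\end{equation}

\medskip
\noindent\textit{Step 2: cooperation stops when $W$ is low.} Fix an integer $N\ge4\lambda_1/\delta$ and let $d=\Lambda/N$, so that $(R-P)d\le\delta L/4$. We claim that if $t\ge2\Lambda+1$ and $W(t)\le(\lambda-\delta)L$, then
\begin{equation}\label{eq:stop}
I(t,t+d)\ge(R-P)d-E,\qquad\text{where }E=K\log L .
\end{equation}

Let $k=\lfloor t-\Lambda-d\rfloor\ge1$. Then
\[
I(k,t+d)\le W(t)+(R-P)(2d+1)\le(\lambda-\delta/2)L+K .
\]
By \eqref{eq:u} and $F_j^\theta\le R$, every group $j>k$ has $u_j\le K\nu^{\delta/2}$ until time $t+d$. There are at most $KL$ such groups. Hence $h_k\le KL\nu^{\delta/2}\le1/L$ on $[k,t+d]$.

Next, $w_k(t)\ge1/L$. Otherwise $w_k<1/L$ and $x_k>\hat x$ throughout $[k,t]$, and \eqref{eq:gap} gives $G_k\ge g-K/L$ there. By \eqref{eq:wb},
\[
w_k(t)\ge\nu\exp\bigl((g-K/L)(\Lambda+d-1)\bigr)\ge e^{L/N-K}>1,
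\]
a contradiction.

By \eqref{eq:w} and \eqref{eq:gap}, $\log w_k$ increases at rate at least $g\,e_k$. Once $w_k$ reaches $(1-x^*)/x^*$, we have $x_k\le x^*$ and $e_k=0$. Therefore
\[
\int_t^{t+d}e_k\le\frac1g\log\frac{(1-x^*)L}{x^*}.
\]
Together with $h_k\le1/L$ and \eqref{eq:adopt}, this gives $\int_t^{t+d}(\bar F-P)\le K\log L$, which is \eqref{eq:stop}.

\medskip
\noindent\textit{Step 3: a lower bound on $W$.} Let $t\ge3\Lambda+1$, and suppose $W(t)\le(\lambda-2\delta)L$. Put $t_i=t-id$. We show by induction that $W(t_i)\le W(t)+iE$ for $0\le i\le N$.

If this holds for some $i<N$, then for small $\nu$,
\[
W(t_{i+1})\le W(t)+NE+(R-P)d\le(\lambda-\delta)L .
\]
So \eqref{eq:stop} applies at $t_{i+1}$ and gives $I(t_{i+1},t_i)\ge(R-P)d-E$. Hence
\[
W(t_{i+1})=W(t_i)-I(t_{i+1},t_i)+I(t_{i+1}-\Lambda,t_i-\Lambda)\le W(t_i)+E,
\]
which completes the induction. Adding the $N$ bounds on $I(t_{i+1},t_i)$ gives $W(t)\ge\lambda_1L-NE$. Thus, for every $t\ge3\Lambda+1$,
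\begin{equation}\label{eq:lower}
W(t)\ge\min\{(\lambda-2\delta)L,\ \lambda_1L-NE\}.
\end{equation}
Since $\delta$ is arbitrary, \eqref{eq:upper}, \eqref{eq:lower} and $W\le\lambda_1L$ prove the payoff formula. None of the requirements on $\nu$ depends on $x(0)$.

\medskip
\noindent\textit{Adoption and population share.} The bound on $\langle y\rangle_t$ follows from the payoff formula and the first inequality in \eqref{eq:adopt}. Two selfish individuals never both cooperate under the convention, so the average payoff in their match is at most $(T+S)/2$. Hence
\[
R-\bar F\ge(1-x)^2\,\frac{2R-T-S}{2}.
\]
The bound on $\langle x\rangle_t$ follows from Jensen's inequality and the payoff formula. For both bounds we apply the formula with a smaller $\zeta$. \hfill$\square$

\end{document}
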